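# On the Cost of the Range of Adaptive Stepsizes in Generalisation: A Fourth-Power Law for Adam and a Square Law for SET-Adam

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several optimizers narrow the range of Adam's adaptive stepsizes in order to generalise like SGD with momentum. We determine what a given range guarantees for full-batch training on smooth convex losses in arbitrary dimension. Suppose that all adaptive stepsizes stay within a fraction $\delta$ of their upper bound, and that the common stepsize and the parameter $\epsilon$ are small. With $n$ samples, the worst-case excess risk of optimally stopped Adam is $n^{-1/2}+\delta^4$ up to logarithms, for either placement of $\epsilon$. For SET-Adam with sufficiently many layers it is $n^{-1/2}+\delta^2$, which is the worst that any rule of this range can do. The upper bound rests on a new inequality: although a run of Adam may deviate from gradient descent by order $\delta$, adaptivity separates two runs by only about $\delta^2$. The lower bounds hold for the unmodified optimizers, for every training set and at every iteration.

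## I. Introduction

SGD with momentum is the usual benchmark for how well an optimizer generalises. Let $f$ be the training loss and $g_t=\nabla f(\theta_{t-1})$. After bias correction, the benchmark and its adaptive relatives share the update

$$m_t=\sum_{j\le t}a_{tj}g_j,\qquad u_t=\alpha_tm_t,\qquad \theta_t=\theta_{t-1}-\eta u_t,\tag{1}$$

where $a_{tj}=(1-\beta_1)\beta_1^{t-j}/(1-\beta_1^t)$. Here $\eta$ is the common stepsize and $\alpha_t\in\mathbb R^d$ holds the adaptive stepsizes. The benchmark has $\alpha_t\equiv1$.

Adam [2] computes $\alpha_t$ from the second momentum $v_t=\sum_{j\le t}b_{tj}g_j^2$, where $b_{tj}$ is defined like $a_{tj}$ with $\beta_2$. It often generalises worse than the benchmark [3]. AdaBound [4], RAdam [5] and AdaBelief [6] can all be read as attempts to repair this by making the stepsizes more uniform. Zhang [1] turned that reading into a design principle. His Adam$^\star$ embeds $\epsilon$ under the square root, and his SET-Adam adds layerwise down-scaling and down-translating. We write the embedded constant as $\epsilon^2$ and absorb the upper bound of the stepsizes into $\eta$. The rules then read

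$$[\textbf{Adam}]\quad\alpha_t=\frac1{1+\sqrt{v_t}/\epsilon},\qquad\quad[\textbf{Adam}^\star]\quad\alpha_t=\frac1{\sqrt{1+v_t/\epsilon^2}},\tag{2}$$

$$[\textbf{SET-Adam}]\quad\alpha_{l,t}=\frac{1-\tau}{w_{l,t}-\tau\min_iw_{l,t}[i]},\qquad w_{l,t}=\sqrt{1+\cos^2(\angle v_{l,t}\mathbf 1_l)\,v_{l,t}/\epsilon^2},\tag{3}$$

where $l$ indexes the layers and $0<\tau<1$. We say that a run has *range* $\delta$ if all entries of all $\alpha_t$ lie in $[1-\delta,1]$. Algorithm 1 enforces this by clipping, as in AdaBound. The clip does nothing when the original optimizer already has range $\delta$.

> **Algorithm 1:** training with range $\delta$. For $t=1,2,\dots$:
> 1. Compute $g_t$, $m_t$ and $v_t$.
> 2. Compute $\alpha_t$ from (2) or (3), and set $\alpha_t\leftarrow\max(\alpha_t,1-\delta)$.
> 3. Set $\theta_t\leftarrow\theta_{t-1}-\eta\alpha_tm_t$.

The evidence in [1] that a smaller range improves generalisation is experimental, and its theorem concerns the training loss. Other theory does not quantify the effect either. On smooth convex losses, SGD generalises because it is stable [7], also with momentum [8]. The stability bound of [9] for Adam grows exponentially with the number of iterations. The examples of [3], [10], where Adam generalises poorly, use sign-like updates and so have a wide range. Exponential instability on smooth convex losses is known for Nesterov's method [11], where it is caused by acceleration.

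This paper makes four contributions.

(a) We show that every rule of range $\delta$ attains excess risk $\tilde O(n^{-1/2}+\delta^2)$.

(b) We show that Adam and Adam$^\star$ attain the smaller value $\tilde O(n^{-1/2}+\delta^4)$. Neither bounded iterates nor monotone stepsizes are assumed.

(c) We show that the fourth power is sharp. In particular, Adam can overfit a smooth convex problem at every positive range.

(d) We show that the square is sharp for SET-Adam. The loss relative to Adam comes from down-translating.

**Notations:** Operations on vectors are elementwise, $\|\cdot\|$ is the $l_2$ norm, and $x[i]$ is the $i$th entry of $x$. We assume $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$, which covers the default values. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\beta_1,\beta_2,\tau$. A tilde hides logarithms.

## II. Generalisation under a Suppressed Range

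We first fix the setting and explain the two mechanisms informally. The theorems follow at the end of the section.

### A. Problem setup

A *problem* consists of a distribution of samples $z$, losses $\ell(\cdot;z)$ on some $\mathbb R^d$, and an initial point $\theta_0$. With $F=\mathbb E\,\ell(\cdot;z)$, we assume:

1. each $\ell(\cdot;z)$ is convex and 1-smooth, that is, its gradient is 1-Lipschitz;
2. $\mathbb E\|\nabla\ell(\theta;z)-\nabla F(\theta)\|^2\le1$ for all $\theta$;
3. $F$ has a minimiser $\theta^*$ with $\|\theta_0-\theta^*\|\le1$.

The optimizer is run on $F_S=\frac1n\sum_j\ell(\cdot;z_j)$, where $S$ consists of $n\ge4$ independent samples. As in the analysis of [1], the gradients of the training loss are exact.

### B. Motivation of the fourth-power law

A run has length about one, so adaptivity displaces it by at most about $\delta$. Smoothness squares this displacement, which explains (a).

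For Adam, compare two runs on nearly the same loss. Let $r$ be their largest distance and $q_t$ the difference of their gradients. Adam treats each coordinate separately, which gives $r\lesssim\delta\eta\sum\|q_t\|$. On the other hand, two nearby descent paths of a convex function must have similar gradients on average. We prove, roughly, that $\eta\sum\|q_t\|\lesssim\sqrt r$. Hence $r\lesssim\delta^2$, and squaring gives $\delta^4$.

The proof uses the potential of dual space preconditioning [17]. Its last step combines a comparison with the population run [16] and a random held-out subset of the samples [19].

### C. Design of the hard problems

Training first writes a very faint code of $S$ into the model. Adam then amplifies it by parametric resonance. The code rotates in a plane, while a background gradient modulates the stepsizes of the two axes at twice the rotation frequency. Each turn multiplies the amplitude by at least $1+c\delta$, and the process is compatible with convexity up to amplitude about $\delta^2$. A final term of the loss penalises the code only on unseen samples.

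SET-Adam needs no resonance. Through the minimum in (3), one coordinate changes the stepsize of its whole layer, and the code reaches amplitude $\delta$.

The final penalty follows Feldman [12]. Storing the training set in the iterate was used for non-smooth losses in [13], [14]. We realise the prescribed gradients by smooth convex interpolation [15].

### D. Generalisation analysis

**Theorem 1.** *Let $\eta\le c$, $1\le\eta T\le\sqrt n$, $J=1+\log T$ and $\delta^2J\le c$. For every problem,*

$$\mathbb E[F(\theta_T)-F_S(\theta_T)]\le C\Big(\frac{\eta T}n+\Gamma\Big),\qquad\mathbb EF(\theta_T)-F(\theta^*)\le C\Big(\frac1{\eta T}+\Gamma\Big),$$

*where*

*(i) $\Gamma=\delta^2J$ for any way of choosing $\alpha_t\in[1-\delta,1]^d$ in (1);*

*(ii) $\Gamma=\delta^4J^3$ for Algorithm 1 with Adam or Adam$^\star$.*

*Proof.* See Appendix A. ∎

**Theorem 2.** *Let $0<\eta,\delta\le c$, $\Lambda=\log\frac n{\eta\delta}$ and $0<\epsilon\le c\delta^3/\sqrt{n\Lambda^3}$. For each of Adam and Adam$^\star$ there is a problem on which the clip is never active and, for every $S$ and every $t\ge0$,*

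$$F(\theta_t)-F(\theta^*)\ge c\,\delta^4/\Lambda^3.$$

**Theorem 3.** *Let $0<\eta,\delta\le c$ and $0<\epsilon\le c\eta\delta n^{-3/2}$. For SET-Adam there is a problem with $O(n)$ layers on which the clip is never active and, for every $S$ and every $t\ge0$,*

$$F(\theta_t)-F(\theta^*)\ge c\,\delta^2.$$

*Proof of Theorems 2 and 3.* See Appendices B, C and D. ∎

**Remark 1.** The lower bounds hold at all iterations simultaneously, so no stopping rule avoids them. On the same problems the benchmark reaches $O(n^{-1/2})$, by Theorem 1 with $\delta=0$.

## III. Comparison of the Optimizers

### A. On the critical range

Let $\mathcal E=\inf_T\sup\,(\mathbb EF(\theta_T)-F(\theta^*))$ for Algorithm 1. The supremum is over all problems and all partitions into layers.

**Corollary 1.** *Under the conditions of Theorems 2 and 3, respectively,*

$$c\big(n^{-1/2}+\delta^4\Lambda^{-3}\big)\le\mathcal E_{\rm Adam},\ \mathcal E_{{\rm Adam}^\star}\le C\big(n^{-1/2}+\delta^4\log^3\tfrac1{\eta\delta}\big),$$

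$$c\big(n^{-1/2}+\delta^2\big)\le\mathcal E_{\text{SET-Adam}}\le C\big(n^{-1/2}+\delta^2\log\tfrac1{\eta\delta}\big).$$

*Proof.* Apply Theorem 1 with $T=\lfloor\min(\sqrt n,\delta^{-4})/\eta\rfloor$. If the condition $\delta^2J\le c$ fails, the upper bounds already hold at $T=0$.

The term $n^{-1/2}$ is unavoidable for any estimator. Take $\ell=(\theta-z)^2/(2\sqrt n)$ with $z\sim\mathcal N(\pm1,n)$. The two laws of $S$ have KL divergence 2, so under one of them the estimate has the wrong sign with probability at least $c$. Theorems 2 and 3 give the remaining terms. ∎

Up to logarithms, Adam therefore matches the benchmark exactly when $\delta\lesssim n^{-1/8}$. SET-Adam needs $\delta\lesssim n^{-1/4}$.

### B. On $\epsilon$-embedding and down-translating

Consider problems whose training gradients have entries at most $x\epsilon$ in absolute value, with $x$ small. Equations (2) and (3) bound the range in terms of $x$. Our hard problems meet these bounds up to constants, which gives the following orders.

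| Optimizer | Range | Worst-case term added to $n^{-1/2}$, up to logarithms |
|---|---|---|
| Adam | $x$ | $x^4$ |
| Adam$^\star$ | $x^2$ | $x^8$ |
| SET-Adam | $x^2$ | $x^4$ |

Thus $\epsilon$-embedding squares the added term, which supports the argument made for it in [1]. Down-translating can cancel this gain.

### C. On the scope of the results

The bounds are worst-case and do not contradict the experiments of [1]. The lower bounds use high dimension and small $\epsilon$, and we do not claim them for larger $\epsilon$. We leave open the exponent of SET-Adam with a bounded number of layers. We also do not treat mini-batches, which introduce a separate bias [18].

## IV. Conclusions

For full-batch training on smooth convex losses, the range of the adaptive stepsizes controls generalisation through a sharp power law. The exponent is four for Adam and Adam$^\star$. It drops to two when a single coordinate can set the stepsize of a layer, as in SET-Adam. The value of suppressing the range therefore depends on how the suppression is carried out.

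## Appendix A: Proof of Theorem 1

Put $\beta=\sqrt{\beta_2}$. Each family of weights sums to one over $j$, and

$$a_{tt}\ge1-\beta_1,\qquad a_{tj}\le\beta_1^{t-j}\le\beta^{t-j},\qquad(1-\beta_2)\beta^{2(t-j)}\le b_{tj}\le\beta^{2(t-j)}.$$

We use two standard facts. First, a convex 1-smooth $f$ is co-coercive: $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|\nabla f(x)-\nabla f(y)\|^2$. Second, for nonnegative sequences,

$$x_t\le\sum_{j\le t}\beta^{t-j}y_j\ \ \forall t\quad\Longrightarrow\quad\sum_{t\le N}t^kx_t^i\le C\sum_{t\le N}t^ky_t^i\qquad(k=0,1,2;\ i=1,2).\tag{4}$$

This follows from Cauchy–Schwarz and $t\le j(1+t-j)$.

### Estimates for one run

Clipped Adam and Adam$^\star$ have $\alpha_t=\psi(\sqrt{v_t})$, where

$$\psi(w)=\max\{(1+(w/\epsilon)^\nu)^{-1/\nu},\,1-\delta\}$$

with $\nu=1$ and $\nu=2$, respectively. Where the clip is inactive, $w|\psi'(w)|=\psi(1-\psi^\nu)\le2\delta$. Hence $\phi(g)=g\psi(|g|)$ satisfies $\frac12\le1-3\delta\le\phi'\le1$ almost everywhere.

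**Lemma 1.** *For these two rules and any two gradient sequences,*

$$\|(u_t-m_t)-(u'_t-m'_t)\|\le C\delta\sum_{j\le t}\beta^{t-j}\|g_j-g'_j\|.$$

*Proof.* Fix a coordinate and suppose $w=\sqrt{v_t}\le w'=\sqrt{v'_t}$. Cauchy–Schwarz and $\beta_1^2<\beta_2$ give $|m_t|\le Cw$. The difference equals $(m_t-m_t')(\psi(w')-1)+m_t(\psi(w)-\psi(w'))$, so its size is at most $\delta|m_t-m'_t|+C\delta(w'-w)$. Finally, $(w'-w)^2\le\sum_jb_{tj}(g_j-g_j')^2$. Take norms over the coordinates. ∎

**Lemma 2.** *Let $\eta\le c$ and $x_t=x_{t-1}-\eta\sum_ja_{tj}q_j-\eta\xi_t$, where $\langle q_t,x_{t-1}\rangle\ge\|q_t\|^2$. Put $r=\max_{0\le t\le T}\|x_t\|$ and $D=\eta\sum_{t\le T}\langle q_t,x_{t-1}\rangle$. Then*

$$r+\sqrt D\le C\Big(\|x_0\|+\eta\sum_{t\le T}\|\xi_t\|\Big).$$

*Proof.* Write $\Xi=\eta\sum_{t\le T}\|\xi_t\|$, and let $D_N$ be the partial sum of $D$ up to $N\le T$. By (4),

$$V:=\sum_{t\le N}\|x_t-x_{t-1}\|^2\le C\eta D_N+2\Xi^2.$$

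Splitting $x_{t-1}=x_{j-1}+(x_{t-1}-x_{j-1})$ gives

$$\eta\sum_{j\le t\le N}a_{tj}\langle q_j,x_{t-1}\rangle\ge(1-\beta_1)D_N-C\eta\sum_{j\le k\le N}\beta^{k-j}\|q_j\|\|x_k-x_{k-1}\|.$$

The subtracted term is at most $C(\eta D_N+V)$. Expanding $\|x_N\|^2-\|x_0\|^2$ and using $\eta\le c$, we obtain

$$\|x_N\|^2+(1-\beta_1)D_N\le\|x_0\|^2+C\Xi^2+2r\Xi.$$

Maximising over $N$ proves the claim. ∎

**Lemma 3.** *Run (1) with range $\delta$ on a convex 1-smooth $f$, with $\eta\le c$ and $\delta^2J\le c$. For any point $\theta^*$, put $R=\|\theta_0-\theta^*\|+\eta T\|\nabla f(\theta^*)\|$. Then*

$$E_T:=\eta^2\sum_{t\le T}t\|g_t\|^2\le CR^2,\qquad f(\theta_T)-f(\theta^*)\le\frac{CR^2}{\eta T}.$$

*Proof.* By (4) and Cauchy–Schwarz,

$$\eta\sum_{t\le T}\|u_t-m_t\|\le C\delta\sqrt{JE_T}.\tag{5}$$

Apply Lemma 2 with $x_t=\theta_t-\theta^*$, $q_t=g_t-\nabla f(\theta^*)$ and $\xi_t=\nabla f(\theta^*)+u_t-m_t$. It gives $r^2+D\le C(R^2+\delta^2JE_T)$.

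Smoothness gives $\|m_t-g_t\|\le C\eta\sum_{j<t}\beta^{t-j}\|u_j\|$. So (4) yields $\eta^2\sum_{t\le T} t\|u_t-g_t\|^2\le C(\delta+\eta)^2E_T\le E_T/2$. Smoothness also gives

$$f(\theta_{t-1})-f(\theta_t)\ge\tfrac\eta2\big(\|g_t\|^2-\|u_t-g_t\|^2\big).$$

Multiply by $\eta t$, sum, and use convexity:

$$\tfrac14E_T+\eta T\big(f(\theta_T)-f(\theta^*)\big)\le\eta\sum_{t\le T}\big(f(\theta_{t-1})-f(\theta^*)\big)\le D+Rr.$$

The second term on the left is at least $-Rr$. Hence $E_T\le C(R^2+\delta^2JE_T)$, and both claims follow. ∎

Write $\mathcal B(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge0$. For a window length $h$, let $\sum_k$ denote summation over $t\le k<t+h$. Convexity gives $f(\theta_k)-f(\theta_{k-1})\le-\eta\langle g_{k+1},u_k\rangle$, so

$$0\le\mathcal B(\theta_{t+h-1},\theta_{t-1})\le\eta P_t,\qquad P_t:=\sum_k\langle g_t-g_{k+1},u_k\rangle.\tag{6}$$

**Lemma 4.** *Run clipped Adam or Adam$^\star$ on a convex 1-smooth $f$ with $\eta\le c$. For integers $1\le h\le N\le T$,*

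$$\sum_{t=N}^{2N-1}\Big(P_t+\sum_k\|u_k-\phi(g_t)\|^2\Big)\le\frac{Ch^2E_{3T}}{\eta^2N^2}.$$

*Proof.* The potential $\Phi(g)=\sum_i\int_0^{g[i]}\phi$ is $\frac12$-strongly convex, and $0\le\Phi(g)\le\|g\|^2/2$. Put $\Phi_t=\Phi(g_t)$ and $e_k=u_k-\phi(g_{k+1})$. Strong convexity and Young's inequality give

$$\langle g_t-g_{k+1},u_k\rangle\le\Phi_t-\Phi_{k+1}-\tfrac18\|g_t-g_{k+1}\|^2+2\|e_k\|^2.\tag{7}$$

A constant gradient sequence $g$ produces the update $\phi(g)$. Comparing with the constant sequence $g_{k+1}$ in Lemma 1 therefore gives

$$\|e_k\|\le C\sum_{j\le k}\beta^{k-j}\|g_{j+1}-g_j\|.$$

For $k=t$, the left side of (7) is at least $\|g_{t+1}-g_t\|^2/\eta$, by co-coercivity. Multiply by $t^2$ and sum over an initial interval. Since $\eta\le c$, (4) lets us absorb the terms $\|e_t\|^2$. We obtain

$$\max_{t\le3T}t^2\Phi_t+\sum_{t\le3T}t^2\|e_t\|^2\le CE_{3T}/\eta^2.$$

Now sum (7) over $k$ and over $N\le t<2N$. The potential terms telescope, leaving

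$$\sum_t\Big(P_t+\tfrac18\sum_k\|g_t-g_{k+1}\|^2\Big)\le h^2\max_{N\le t<2N}\Phi_t+2h\sum_{j=N}^{3N}\|e_j\|^2\le\frac{Ch^2E_{3T}}{\eta^2N^2}.$$

Conclude using $P_t\ge0$ and $\|u_k-\phi(g_t)\|\le\|e_k\|+\|g_t-g_{k+1}\|$. ∎

### Distance between two runs

**Lemma 5.** *Let $\theta_t$ and $\theta'_t$ be runs of range $\delta$ from the same point, on convex 1-smooth functions $f$ and $f'$. Assume $\eta\le c$ and $\delta^2J\le c$. Put*

$$\zeta_t=\nabla(f'-f)(\theta'_{t-1}),\qquad Z=\eta^2T\sum_{t\le3T}\|\zeta_t\|^2,\qquad E=E_{3T}+E'_{3T}.$$

*Then $r=\max_{t\le T}\|\theta_t-\theta_t'\|$ satisfies $r^2\le C(Z+\delta^2JE)$. If both runs use the same clipped rule from (2), then*

$$r^2\le C(Z+\delta^4J^3E).$$

*Proof.* Apply Lemma 2 with

$$x_t=\theta_t-\theta'_t,\qquad q_t=g_t-g'_t+\zeta_t,\qquad\xi_t=(u_t-m_t)-(u_t'-m_t')-\sum_ja_{tj}\zeta_j.$$

Its hypothesis holds because $q_t=\nabla f(\theta_{t-1})-\nabla f(\theta'_{t-1})$. The first claim follows from (5). For the second, Lemma 1 gives

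$$r+\sqrt D\le C\delta\eta\sum_{t\le T}\|q_t\|+C\sqrt Z.\tag{8}$$

It remains to bound $\sum\|q_t\|$. Expanding $\mathcal B(\theta'_{t+h-1},\theta_{t-1})+\mathcal B(\theta_{t+h-1},\theta'_{t-1})\ge0$ gives

$$-\langle q_t,x_{t+h-1}\rangle\le\mathcal B(\theta_{t+h-1},\theta_{t-1})+\mathcal B(\theta'_{t+h-1},\theta'_{t-1}).$$

Bound both terms on the right as in (6), noting that $f$ has gradients $g'_t-\zeta_t$ along the second run. This yields

$$\sum_k\langle q_t,u_k-u'_k\rangle\le\frac{\langle q_t,x_{t-1}\rangle}\eta+P_t+P'_t-\sum_k\langle\zeta_t-\zeta_{k+1},u'_k\rangle.\tag{9}$$

We have $\langle q_t,\phi(g_t)-\phi(g'_t-\zeta_t)\rangle\ge\frac12\|q_t\|^2$. So each summand on the left of (9) is at least

$$\tfrac14\|q_t\|^2-3\big(\|u_k-\phi(g_t)\|^2+\|u'_k-\phi(g'_t)\|^2+\|\zeta_t\|^2\big).$$

Sum (9) over $I_N=[N,2N)\cap[1,T]$, and let $D^{(N)}$ be the part of $D$ coming from $I_N$. Use Lemma 4 for both runs. For the last term of (9), use Cauchy–Schwarz and $\sum_{j=N}^{3N}\|u_j'\|^2\le CE/(\eta^2N)$. After multiplying by $\eta^2N/h$, we get

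$$\Big(\eta\sum_{t\in I_N}\|q_t\|\Big)^2\le C\Big(\frac NhD^{(N)}+\frac hNE+\frac NTZ+\sqrt{\frac NTZE}\Big).$$

Fix $\lambda\in(0,1]$. If $\lambda N\ge1$, take $h=\lceil\lambda N\rceil$. If $\lambda N<1$, co-coercivity bounds the left side directly by $\eta ND^{(N)}\le D^{(N)}/\lambda$. Summing square roots over $N=1,2,4,\ldots\le T$ gives

$$\eta\sum_{t\le T}\|q_t\|\le C\Big(\sqrt{JD/\lambda}+J\sqrt{\lambda E}+\sqrt Z+(ZE)^{1/4}\Big).$$

Choose $\lambda=C'\delta^2J$, with $C'$ so large that the term containing $D$ is absorbed in (8). Then $\lambda\le1$ because $\delta^2J\le c$. Since $\delta(ZE)^{1/4}\le\sqrt Z+\delta^2\sqrt E$, we conclude that $r\le C(\sqrt Z+\delta^2J^{3/2}\sqrt E)$. ∎

### From distance to risk

Let $k=\lceil n/(\eta T)\rceil$, and let $I$ be an independent uniformly random set of $k$ sample indices. Define

$$H=\frac1k\sum_{j\in I}\big(F-\ell(\cdot;z_j)\big),\qquad f=F_S,\qquad f'=F_S+\frac knH.$$

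Thus $f'$ replaces $k$ sample losses by $F$, so it is convex and 1-smooth. On $f'$, run the benchmark in case (i) and the given rule in case (ii).

Given $I$, this second run is independent of the samples indexed by $I$. Hence $\mathbb EH(\theta'_T)=0$ and $\mathbb E\|\nabla H(\theta_t')\|^2\le1/k$. It follows that $\mathbb EZ\le3\eta^2T^2k/n^2\le6\eta T/n$.

Both $\nabla f(\theta^*)$ and $\nabla f'(\theta^*)$ have second moment at most $1/n$. Since $\eta T\le\sqrt n$, Lemma 3 at horizon $3T$ gives $\mathbb EE\le C$. By Lemma 5, $\mathbb Er^2\le C(\eta T/n+\Gamma)$.

The function $H$ is a 1-smooth function minus a convex one. Expanding it at $\theta'_T$ gives

$$\mathbb E[F(\theta_T)-F_S(\theta_T)]=\mathbb EH(\theta_T)\le\mathbb E\Big[\|\nabla H(\theta'_T)\|\,r+\frac{r^2}2\Big]\le\frac1{2k}+\mathbb Er^2.$$

This is the first bound. For the second, add the bound of Lemma 3, and use $\mathbb EF_S(\theta^*)=F(\theta^*)$ and $\eta T/n\le1/(\eta T)$. ∎

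## Appendix B: From Prescribed Gradients to a Learning Problem

Rescaling the losses and $\theta$ by constants changes $\eta$, $\epsilon$ and the excess risk by constant factors. So it suffices to satisfy the three assumptions of Section II-A with $C$ in place of 1. Throughout, $\eta,\delta\le c$.

**Groups.** A *group of width* $M$ consists of $M$ coordinates that enter the loss only through their sum divided by $\sqrt M$. We treat this normalised sum as one variable. Adam and Adam$^\star$ act on it as on a single coordinate, with $\epsilon\sqrt M$ in place of $\epsilon$. On a layer consisting of one group, SET-Adam coincides with Adam$^\star$.

**Codes.** Let $z$ be uniform on $\{1,\dots,2n\}$. Identify $S$ with its vector of counts $n_S$, which takes at most $8^n$ values. Fix a constant $A\ge1$. By Hoeffding's inequality and a union bound, there are $K=O(A^2n)$ and vectors $\sigma_S\in\{\pm1\}^K$ with $|\langle\sigma_S,\sigma_{S'}\rangle|\le K/(2A)$ whenever $S\ne S'$.

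**Cells.** The model is $\theta=(y,x)$, with $\theta_0=0$. The part $y$ has $2n$ groups, each forming a layer. They are so wide that gradients of size at most one never activate the clip. The part $x$ has $2K$ identical layers, called *cells* and indexed by $(l,\pm)$.

For two vectors $p,q$ of the size of a cell, let $[p,q]_S$ equal $(p\pm\sigma_S[l]q)/\sqrt{2K}$ in cell $(l,\pm)$. Then

$$\langle[p,q]_S,[p',q']_{S'}\rangle=\langle p,p'\rangle+\kappa\langle q,q'\rangle,\qquad\kappa=\langle\sigma_S,\sigma_{S'}\rangle/K.\tag{10}$$

Suppose Algorithm 1 is fed the gradients $[p_t,q_t]_S$. By symmetry its iterates are $[\pi_t,\Delta_t]_S$, where $\pi_t$ and $\Delta_t$ do not depend on $S$. We call the first variable of a cell the *clock*. A superscript $\circ$ deletes it.

**Lemma 6.** *Let $N\ge4/\eta$ be an integer, let $0<r\le1$, and put $a_0=c_0(\eta N)^{-3/2}$ with $c_0$ a small constant. Suppose that:*

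*(P1) $p_t[1]=\gamma_t:=e^{-t/N}/(\eta N)$ and $q_t[1]=0$;*

*(P2) $(p^\circ_t,q^\circ_t)$ has norm at most $a_0$, changes by at most $\eta a_0$ from $t$ to $t+1$, and vanishes for $t>N$;*

*(P3) $\langle q_t,\Delta_{t-1}\rangle\ge2\|q_t\|^2-(\eta a_0/n)^2\,\mathbf 1\{2\le t\le\frac1{2\eta}\}$;*

*(P4) $\|\Delta_t\|\le Ar$ for all $t$, and $\|\Delta_t\|\ge r$ for $t\ge N$.*

*Then there is a problem on which, for every $S$, the gradients in $x$ are $[p_t,q_t]_S$, the part $y$ is never clipped, and $F(\theta_t)-F(\theta^*)\ge c\min\{r^2,1/(\eta N)\}$ for all $t\ge0$.*

*Proof. Step 1: the part $y$ separates training sets.* Let $\mathcal H(y)=\|y\|^2/4$ for $\|y\|\le1$, and $\mathcal H(y)=(2\|y\|-1)/4$ otherwise. This function is convex, $\frac12$-smooth and $\frac12$-Lipschitz. Let $y^S_t$ be the run on $\mathcal H(y)-\langle n_S,y\rangle/(2n)$. Its gradients have norm at most one, so $\|y_t^S\|\le\eta t$.

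For $S\ne S'$, choose $i$ with $b=(n_S[i]-n_{S'}[i])/n\ge1/n$, and put $d_t=y_t^S[i]-y_t^{S'}[i]$. Let $t\le1/(2\eta)$. If $0\le d_j\le b/2$ for all $j<t$, the gradient differences so far lie in $[-b/2,-b/4]$. Lemma 1 then gives $\eta b/8\le d_t-d_{t-1}\le\eta b$. By induction,

$$\|y^S_t-y_t^{S'}\|\ge\frac\eta{8n}\qquad\text{for }1\le t\le\frac1{2\eta}.\tag{11}$$

*Step 2: interpolation.* A bounded family of points $X_i$, gradients $G_i$ and values $f_i$ comes from a convex 1-smooth function provided that

$$Q_{ij}:=f_i-f_j-\langle G_j,X_i-X_j\rangle-\tfrac12\|G_i-G_j\|^2\ge0\quad\text{for all }i,j.$$

This is the criterion of [15], and it also holds for infinite families. Indeed, the supremum of the affine functions $f_j+\frac12\|G_j\|^2+\langle G_j,\cdot-X_j\rangle$ is attained at $X_i-G_i$ by $j=i$. Its Moreau envelope therefore has the required values and gradients.

To the index $(S,t)$, $t\ge1$, we assign

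$$X=\big(y^S_{t-1},[\pi_{t-1},\Delta_{t-1}]_S\big),\qquad G=\big(\nabla\mathcal H(y^S_{t-1}),[p_t,q_t]_S\big),$$

and the value $\mathcal H(y^S_{t-1})+f^{\rm cl}_t+f^\circ_t$, whose last two terms are defined below. We add an index $*$ with $t=\infty$ and limiting values. Its point is $\theta^*=(y^*,[\pi_\infty,0])$, where $y^*=\mathbf 1/(2n)$, and its gradient is $(y^*/2,0)$. We take $\kappa=0$ for pairs involving $*$.

Consider $i=(S,t)$ and $j=(S',k)$, and put $s=\eta\min\{|t-k|,N\}$. The quantity $Q_{ij}$ is a sum of three contributions.

*The part $y$.* This contribution is nonnegative. If $S\ne S'$ and $2\le t=k\le1/(2\eta)$, it is at least $\eta^2/(512n^2)$, by (11).

*The clock.* At step $t$, the entry $\pi[1]$ decreases by an amount between $\eta\gamma_t/2$ and $C\eta\gamma_t$. Interpolate the derivatives $\gamma_t$ linearly between the points $\pi_{t-1}[1]$, and integrate to define $f_t^{\rm cl}$. The resulting function has curvature between $c/(\eta N)$ and $2/(\eta N)\le\frac12$. Its contribution is thus at least half its Bregman divergence, and so is nonnegative. If $\min(t,k)\le N$, the two clock positions differ by at least $cs/(\eta N)$. The contribution is then at least

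$$c\,s^2/(\eta N)^3=c\,a_0^2s^2/c_0^2.\tag{12}$$

*The remaining variables.* Set $f_1^\circ=0$ and

$$f^\circ_{t+1}=f^\circ_t+\langle p^\circ_t,\pi^\circ_t-\pi^\circ_{t-1}\rangle+\langle q^\circ_t,\Delta^\circ_t-\Delta^\circ_{t-1}\rangle.$$

Their contribution vanishes if $\min(t,k)>N$. In general, by (P2), their gradients vary by at most $a_0s$ between $k$ and $t$, and their path has length at most $Ca_0s$. So for $S=S'$ they contribute at least $-Ca_0^2s^2$.

For $S\ne S'$, (10) adds the term $(1-\kappa)\langle q_k,\Delta_{t-1}-q_t\rangle$, where $0\le1-\kappa\le2$. Replacing $t$ by $k$ changes this inner product by at most $Ca_0s\|q_k\|\le\|q_k\|^2+Ca_0^2s^2$. By (P3), the whole contribution is at least

$$-Ca_0^2s^2-2(\eta a_0/n)^2\,\mathbf 1\{2\le k\le\tfrac1{2\eta}\}.$$

If $t\ne k$, then $s\ge\eta$, and for small $c_0$ half of (12) covers this deficit. If $t=k$ and $S\neq S'$, the part $y$ covers it. Hence all $Q_{ij}\ge0$, and a convex 1-smooth interpolant $\Psi$ exists. The unused half of (12) shows that

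$$Q_{(S,t),*}\ge c/(\eta N)\qquad\text{for }t\le N.\tag{13}$$

*Step 3: the losses.* Let $\mathcal K_z$ be the closed convex hull of all $[\pi,\Delta]_S$ with $z\in S$, $\pi$ arbitrary and $\|\Delta\|\le Ar$. Define

$$\ell(\theta;z)=\Psi(\theta)-\tfrac12y[z]+\mathcal H\big(\operatorname{dist}(x,\mathcal K_z)\big).$$

The last term is convex, $\frac12$-smooth and $\frac12$-Lipschitz, so assumptions 1 and 2 hold. Also $\nabla F(\theta^*)=0$ and $\|\theta^*\|\le C$, which is assumption 3.

For $z\in S$, the last term and its gradient vanish along the prescribed run. By induction, the optimizer on $F_S$ follows that run. Moreover,

$$F(\theta_t)-F(\theta^*)\ge Q_{(S,t+1),*}+\mathbb E_z\,\mathcal H\big(\operatorname{dist}(x_t,\mathcal K_z)\big).$$

For $t<N$, apply (13). For $t\ge N$ and $z\notin S$, consider the unit vector $[0,\Delta_t/\|\Delta_t\|]_S$. Its inner product with $x_t$ is at least $r$, and with any point of $\mathcal K_z$ it is at most $r/2$. Hence $\operatorname{dist}(x_t,\mathcal K_z)\ge r/2$. Since $z\notin S$ with probability at least $\frac12$, the expectation is at least $r^2/32$. ∎

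## Appendix C: Proof of Theorem 2

We apply Lemma 6 with $A=3$. Each cell contains the clock, wide enough never to be clipped, and two groups of width $M$. Below, $p_t,q_t,\Delta_t\in\mathbb R^2$ refer to these two groups only. Put

$$\omega=c_1\delta,\qquad N=\Big\lceil\frac{C_1\Lambda}{\eta\delta^2}\Big\rceil,\qquad a=\frac{a_0}{C_2},\qquad r=\frac a\delta.$$

The constants $c_1\le\frac1{10}$, $C_1$ and $C_2$ are fixed below, and we assume $\eta,\delta\le c_1$. Until $c_1$ is fixed, the constants in our estimates depend on none of the three.

The optimizer acts on the sequences $p_t\pm q_t$ with the parameter $\bar\epsilon=\epsilon\sqrt{2KM}$. The assumption on $\epsilon$ gives $\epsilon\sqrt{2K}\le a$. So we can choose $M$ with $\delta/18\le(a/\bar\epsilon)^\nu\le\delta/9$. Gradients with entries of size at most $3a$ then never activate the clip. On $[a,3a]$ we have

$$|\psi'|\le C\delta/a,\qquad|\psi''|\le C\delta/a^2,\qquad\phi''\le-c\delta/a.\tag{14}$$

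Write $u_t=U_t(g_1,\dots,g_t)$ for the scalar update, applied to each coordinate. Then

$$\Delta_t=\Delta_{t-1}-\eta\tilde u_t,\qquad\tilde u_t=\tfrac12\big(U_t(p+q)-U_t(p-q)\big).$$

### The prescribed gradients

*Seeding.* Let $t_0=2+\lceil\log(\eta\omega)/\log\beta\rceil$. For $t\le t_0$, set $p_t=(2a,2a)$. Set $q_t=0$, except that $q_2=(-\eta a/n,0)$. By Lemma 1,

$$\Delta_{t_0}=(\rho_{t_0},0),\qquad\rho_{t_0}=\frac{\eta^2a}n\Big(\sum_{t=2}^{t_0}a_{t2}+O(\delta)\Big)\asymp\frac{\eta^2a}n.$$

*Amplification.* For $t>t_0$, write $\Delta_{t-1}=\rho_{t-1}(\cos\vartheta_{t-1},\sin\vartheta_{t-1})$ and $\chi_t=\sin\vartheta_{t-1}\cos\vartheta_{t-1}$. Set

$$p_t=a(2+\chi_t,\,2-\chi_t),\qquad q_t=\omega\big(\Delta_{t-1}[2],-\Delta_{t-1}[1]\big)+4\omega^2\Delta_{t-1}.\tag{15}$$

*Fading.* Let $t_1$ be the first time with $\rho_{t_1}\ge2r$. For $t>t_1$, multiply both expressions in (15) by $\max\{0,1-\eta(t-t_1)\}$.

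### Exponential growth

Put $\bar\rho_t=\max_{t_0\le j\le t}\rho_j$. The choice of $t_0$ gives $\beta^{t-2}\|q_2\|\le C\beta^{t-t_0}\omega\rho_{t_0}$. So Lemma 1 yields, for all $t>t_0$,

$$\|\tilde u_t\|\le C\sum_j\beta^{t-j}\|q_j\|\le C\omega\bar\rho_{t-1}.\tag{16}$$

We prove by induction that $\rho_t\ge\bar\rho_t/2$ for $t_0\le t\le t_1$. Assume this holds before time $t$. By (16), the angle changes by at most $C\eta\omega$ per step. Therefore

$$\|p_j-p_t\|\le Ca\omega(t-j)\quad(j\le t),\qquad\|q_j-q_t\|\le C\omega^2\rho_{t-1}(t-j)\quad(t_0<j\le t).$$

Also $\|q_j\|\le3c_1a$. Thus all entries of $p_j+\lambda q_j$ with $|\lambda|\le1$ lie in $[a,3a]$.

For scalar histories $g$ in this interval, and with $w=\sqrt{v_t}$,

$$\partial_jU_t=a_{tj}\psi(w)+b_{tj}g_jm_t\psi'(w)/w.$$

Hence $|\partial_jU_t|\le C\beta^{t-j}$. For $\bar p\in[a,3a]$, (14) also gives

$$|\partial_jU_t(g)-\partial_jU_t(\bar p\mathbf 1)|\le\frac{C\delta}a\beta^{t-j}\Big(|g_j-\bar p|+\sum_i\beta^{t-i}|g_i-\bar p|\Big).$$

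Moreover $\sum_j\partial_jU_t(\bar p\mathbf 1)=\phi'(\bar p)$, because $U_t(\bar p\mathbf 1)=\phi(\bar p)$.

Insert these estimates, with $\bar p$ the relevant entry of $p_t$, into

$$\tilde u_t=\frac12\int_{-1}^1\sum_j\partial_jU_t(p+\lambda q)\,q_j\,d\lambda.$$

Replacing each summand by $\partial_jU_t(\bar p\mathbf 1)q_t$ costs in total at most $C\omega\rho_{t-1}(c_1\delta+\omega)$ over $j>t_0$. It costs at most $C\omega\rho_{t-1}\beta^{t-t_0}$ over $j\le t_0$. Thus

$$\|\tilde u_t-\phi'(p_t)q_t\|\le C\omega\rho_{t-1}\big(c_1\delta+\beta^{t-t_0}\big).\tag{17}$$

By (14) and (15),

$$-\frac{\langle\Delta_{t-1},\phi'(p_t)q_t\rangle}{\rho_{t-1}^2}\ge\omega\chi_t\big(\phi'(2a-a\chi_t)-\phi'(2a+a\chi_t)\big)-4\omega^2\ge c\omega\delta\chi_t^2-4\omega^2.$$

Together with (16) and (17), this gives

$$\log\frac{\rho_t}{\rho_{t-1}}\ge\eta\omega\big(c\delta\chi_t^2-Cc_1\delta-C\beta^{t-t_0}\big),\qquad\vartheta_t-\vartheta_{t-1}=\eta\omega\big(1+O(\delta+\beta^{t-t_0})\big).\tag{18}$$

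Let $Y(\vartheta)=\int_0^\vartheta\sin^2s\cos^2s\,ds=\vartheta/8+O(1)$. By (18),

$$Y(\vartheta_t)-Y(\vartheta_{t-1})=\eta\omega\big(\chi_t^2+O(\delta+\beta^{t-t_0})\big).$$

Summing gives $\eta\omega\sum_{i=j+1}^t\chi_i^2\ge\eta\omega(t-j)/16-C$. Now fix $c_1$ small enough and sum the first inequality of (18):

$$\log(\rho_t/\rho_j)\ge c\,\eta\delta^2(t-j)-C\delta\qquad(t_0\le j\le t).$$

For small $\delta$ this closes the induction. Since $r/\rho_{t_0}\le Cn/(\eta^2\delta)$, it also gives $t_1+1/\eta\le N$ when $C_1$ is large.

### Verification of the conditions

By (16), $\bar\rho_t$ grows by a factor of at most $e^{C\omega}$ during fading. Afterwards the steps of $\Delta_t$ decay geometrically. So $\Delta_t$ moves by at most $C\omega r$ after $t_1$, and (P4) holds. In particular $\|q_t\|\le5c_1a$ always, and the clip is never active.

The pair $(p_t,q_t)$ has norm at most $Ca$, changes by at most $C\eta a$ per step, and vanishes after $N$. This is (P2) for large $C_2$.

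For $t>t_0$, (15) gives $\langle q_t,\Delta_{t-1}\rangle\ge2\|q_t\|^2$, also during fading. At $t=2$ we have $\Delta_1=0$ and $2\|q_2\|^2\le(\eta a_0/n)^2$. At all other times $q_t=0$. Thus (P3) holds.

Finally, $r^2\asymp\delta^{-2}(\eta N)^{-3}\asymp\delta^4/\Lambda^3$ and $1/(\eta N)\asymp\delta^2/\Lambda$. Lemma 6 completes the proof. ∎

## Appendix D: Proof of Theorem 3

Take $N=\lceil4/\eta\rceil$, so that $a_0\asymp1$. Each cell contains a clock of width $M$ and one *control* coordinate. The control entries of $p_t$ and $q_t$ both equal $\gamma_t/(2\sqrt M)$ for $2\le t\le1/(2\eta)$, and vanish otherwise.

Call a cell *active* if it receives $p_t+q_t$. During the stated interval, its control coordinate has the same gradient as each of its clock coordinates. In an inactive cell, the control gradient is always zero.

Let $M$ be the least integer with $\gamma_1^2/(2KM\epsilon^2)\le(1-\tau)\delta$. By (3), the clip is never active. The assumption on $\epsilon$ gives $M\ge C_3(n/(\eta\delta))^2$, with $C_3$ as large as we wish. The control entries of $p_t$, $q_t$ and $\Delta_t$ are all $O(M^{-1/2})$, so (P2) and (P3) hold.

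It remains to check (P4). Let $\epsilon^2V_t$ be the second momentum of a clock coordinate, and $\epsilon^2V'_t$ that of an active control coordinate. Then $0\le V'_t\le V_t\le\delta$. Since $b_{tt}\ge1-\beta_2$, we also have $V'_t\ge c\delta$ for $2\le t\le1/(2\eta)$.

In both kinds of cell, the squared cosine in (3) lies in $[M/(M+1),1]$. So the values of $w$ on their clock coordinates differ by $O(\delta/M)$. The minimum of $w$ equals 1 in an inactive cell, and is at least $1+cV'_t$ in an active one. The clock stepsizes $\alpha^+_t$ of active cells and $\alpha^-_t$ of inactive cells therefore satisfy

$$cV'_t-C\delta/M\le\alpha^+_t-\alpha^-_t\le\delta.$$

Let $m_j\asymp\gamma_j$ be the first momentum of the sequence $\gamma_j$. Then

$$\Delta_t[1]=-\frac\eta2\sum_{j\le t}(\alpha^+_j-\alpha_j^-)\,m_j.$$

We have $\eta\sum_jm_j\le C$, and the indices $2\le j\le1/(2\eta)$ contribute at least $c$ to this sum. Hence $\|\Delta_t\|\le C\delta$ for all $t$, and $\|\Delta_t\|\ge c\delta$ for $t\ge N$.

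These constants do not depend on $K$. So (P4) holds with $r=c\delta$ and a constant $A$, and Lemma 6 completes the proof. ∎

## References

[1] G. Zhang, "On suppressing range of adaptive stepsizes of Adam to improve generalisation performance," arXiv:2302.01029, 2023.

[2] D. P. Kingma and J. Ba, "Adam: A method for stochastic optimization," ICLR, 2015.

[3] A. C. Wilson, R. Roelofs, M. Stern, N. Srebro and B. Recht, "The marginal value of adaptive gradient methods in machine learning," NeurIPS, 2017.

[4] L. Luo, Y. Xiong, Y. Liu and X. Sun, "Adaptive gradient methods with dynamic bound of learning rate," ICLR, 2019.

[5] L. Liu et al., "On the variance of the adaptive learning rate and beyond," ICLR, 2020.

[6] J. Zhuang et al., "AdaBelief optimizer: Adapting stepsizes by the belief in observed gradients," NeurIPS, 2020.

[7] M. Hardt, B. Recht and Y. Singer, "Train faster, generalize better: Stability of stochastic gradient descent," ICML, 2016.

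[8] Y. Lei, Z. Wang and X. Yuan, "Stochastic gradient descent with momentum is algorithmically stable," arXiv:2605.28517, 2026.

[9] H. Nguyen, H. Pham, S. J. Reddi and B. Póczos, "On the algorithmic stability and generalization of adaptive optimization methods," arXiv:2211.03970, 2022.

[10] D. Zou, Y. Cao, Y. Li and Q. Gu, "Understanding the generalization of Adam in learning neural networks with proper regularization," ICLR, 2023.

[11] A. Attia and T. Koren, "Algorithmic instabilities of accelerated gradient descent," NeurIPS, 2021.

[12] V. Feldman, "Generalization of ERM in stochastic convex optimization: The dimension strikes back," NeurIPS, 2016.

[13] M. Schliserman, U. Sherman and T. Koren, "The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization," arXiv preprint, 2024.

[14] R. Livni, "The sample complexity of gradient descent in stochastic convex optimization," NeurIPS, 2024.

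[15] A. B. Taylor, J. M. Hendrickx and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," Mathematical Programming, vol. 161, 2017.

[16] I. Amir, R. Livni and N. Srebro, "Thinking outside the ball: Optimal learning with gradient descent for generalized linear stochastic convex optimization," NeurIPS, 2022.

[17] C. J. Maddison, D. Paulin, Y. W. Teh and A. Doucet, "Dual space preconditioning for gradient descent," SIAM Journal on Optimization, vol. 31, 2021.

[18] S. J. Reddi, S. Kale and S. Kumar, "On the convergence of Adam and beyond," ICLR, 2018.

[19] J. Negrea, M. Haghifam, G. K. Dziugaite, A. Khisti and D. M. Roy, "Information-theoretic generalization bounds for SGLD via data-dependent estimates," NeurIPS, 2019.
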